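# Inference for high-dimensional linear expectile regression with a dense inverse Hessian: the bias of the de-biased method and its correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** De-biased expectile regression approximates the inverse Hessian by a node-wise regression whose weights are determined by the signs of the residuals. The same signs enter the score. We show that this creates a bias, and we compute it for Gaussian designs. It is proportional to the degrees of freedom of the node-wise fit and acts as a shift of the expectile level towards 1/2. The Wald test is valid when the relevant column of the inverse Hessian has $o(\sqrt n)$ nonzero entries, and this threshold is sharp at every level other than 1/2. Beyond it the Type I error can tend to one, and the estimation error can be of order $1/\ln p$ even when the initial estimator is exactly right. SCAD and MCP can enlarge the bias, and cross-fitting replaces it by another. We then prove that de-biasing at a slightly more extreme, data-driven level restores root-$n$ normality under $s\ln p=o(\sqrt n)$, with no sparsity condition on the inverse Hessian.

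## 1. Introduction

Expectile regression (Newey and Powell, 1987) describes how covariates act away from the centre of a distribution, and it is a common tool for studying heteroscedasticity. Regularized estimators for sparse models with more covariates than observations are well understood (Gu and Zou, 2016; Man et al., 2024). Their shrinkage has to be removed before they can be used for testing.

For mean regression this is done by the de-biased method of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014). Li et al. (2024) carry the method over to expectiles. They write the loss as weighted least squares and run a node-wise regression, with a convex or non-convex regularizer, on the weighted design. Cao and Wang (2026) give an online version. The theory of Li et al. requires the columns of the inverse Hessian to have $o(n^{1/4})$ nonzero entries. For smooth losses the usual requirement is $o(\sqrt n/\ln p)$ (van de Geer et al., 2014; Ning and Liu, 2017). Mean regression needs no such requirement, because its node-wise step sees only the design and one may condition on the design.

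Li et al. point out that their weights depend on the errors. We ask what this dependence costs. *If the initial estimator, and hence every weight, is exactly right, does the de-biasing step introduce a bias of its own?*

Related effects are known. Correlation between an estimated Jacobian and the moment function biases GMM (Newey and Smith, 2004), and a first step with about $\sqrt n$ regressors biases two-step estimators (Cattaneo et al., 2019). Celentano and Montanari (2021) correct a bias caused by fitting two regularized regressions to one sample. Bai et al. (2021) show that unpenalized quantile regression with many regressors falls short of its nominal level. Bellec and Zhang (2022) adjust the de-biased Lasso for the degrees of freedom of the *initial* estimator. To our knowledge, the bias caused by a regularized node-wise regression with error-dependent weights has been neither computed nor corrected.

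Our contributions are as follows.

1. We obtain the leading bias of the estimator of Li et al. for an arbitrary inverse Hessian and for the Lasso, SCAD and MCP (Theorem 1).
2. We deduce that $o(\sqrt n)$ nonzero entries suffice, without a logarithmic loss, and that this cannot be improved at any level $\tau\ne1/2$ (Theorem 3).
3. We show that cross-fitting (Chernozhukov et al., 2018) does not in general restore the root-$n$ rate (Propositions 2 and 3).
4. We show that a change of the expectile level does (Theorem 2).

These results assume Gaussian covariates and an error law that depends on them through a bounded number of linear combinations. This is more than Li et al. assume about the design. The proofs use the second-order Stein inequality of Bellec and Zhang (2021), derivative calculations modelled on Bellec and Shen (2022), and the noiseless node-wise regression of van de Geer (2019).

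Section 2 recalls the de-biased estimator, and Section 3 introduces the level adjustment. Section 4 states the assumptions and results. Section 5 works out two examples, and Section 6 concludes. Proofs are in Appendix A.

**Notations.** For a vector, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_q$ the $l_q$ norm and $\|\cdot\|_0$ the number of nonzero entries. For a matrix, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. The identity matrix is $\mathbf I$, with columns $e_j$. We write $L=\ln p$. The level $\tau\in(0,1)$ is fixed, and the model may change with $n$.

## 2. High-dimensional expectile regression and the de-biased estimator

Let $w(t)=|\tau-\mathbb I(t<0)|$ and $\psi(t)=w(t)t$, so that the expectile loss is $w(t)t^2$. We observe i.i.d. pairs $(X_i,y_i)$, $i\le n$, with
$$y_i=X_i^\top\beta^*+\epsilon_i,\qquad \mathsf E[\psi_iX_i]=0,\tag{1}$$
where $w_i=w(\epsilon_i)$ and $\psi_i=\psi(\epsilon_i)$. This holds if the conditional $\tau$-expectile of $\epsilon_i$ is zero, and it also covers pseudo-true coefficients. The target is $\beta_1^*$. Put
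$$H=\mathsf E[w_iX_iX_i^\top],\qquad \bar w=\mathsf Ew_i,\qquad W=\mathrm{diag}(w_i).$$
Let $\mathbf X$ be the design matrix, with columns $X_{(j)}$. Given an initial estimator $\hat\beta$, put $\delta=\hat\beta-\beta^*$, $\hat\epsilon_i=y_i-X_i^\top\hat\beta$, $\hat w_i=w(\hat\epsilon_i)$ and $\hat W=\mathrm{diag}(\hat w_i)$.

For a positive diagonal matrix $\Omega=\mathrm{diag}(\omega_i)$ and a scalar regularizer $q=q_\lambda$, the node-wise regression is
$$\hat u=\mathop{\arg\min}_{u\in\mathbb R^p,\ u_1=1}\ \frac1{2n}u^\top\mathbf X^\top\Omega\mathbf Xu+Q(u),\qquad Q(u)=\sum_{j\ge2}q(|u_j|).\tag{2}$$
Its residual vector is $\hat v=\mathbf X\hat u$. With $\hat\phi^2=X_{(1)}^\top\Omega\hat v/n$, define
$$\hat\beta_1(\Omega)=\hat\beta_1+\frac{\hat v^\top\Omega\hat\epsilon}{n\hat\phi^2},\qquad \hat\sigma^2(\Omega)=\frac1{n\hat\phi^4}\sum_{i=1}^n\omega_i^2\hat v_i^2\hat\epsilon_i^2.\tag{3}$$
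The estimator of Li et al. is $\hat\beta_{de}=\hat\beta_1(\hat W)$, with variance estimator $\hat\sigma^2(\hat W)$. Their test of $\mathsf H_0:\beta_1^*=\beta_0$ compares $n(\hat\beta_{de}-\beta_0)^2/\hat\sigma^2(\hat W)$ with $\chi^2(1)$. They add an $l_1$ constraint to (2) to guarantee a minimizer. We omit it, since our objectives are nonnegative and piecewise quadratic and therefore attain their infimum.

Let $S=\{j\ge2:\hat u_j\ne0\}$ and let $q''$ be the right derivative of $q'$. Define
$$A=\big[(\mathbf X^\top\Omega\mathbf X)_{SS}+n\,\mathrm{diag}\{q''(|\hat u_j|)\}_{j\in S}\big]^{-1},\quad \mathrm{df}=\mathrm{tr}(A\mathbf X^\top\Omega\mathbf X),\quad h=\mathrm{tr}(\Sigma A),\tag{4}$$
where $A$ is padded with zeros to size $p\times p$ and $\Sigma=\mathsf E[X_iX_i^\top]$. The inverse exists with probability tending to one under our assumptions. The degrees of freedom $\mathrm{df}$ equal $|S|$ for the Lasso and are at least $|S|$ for SCAD and MCP.

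## 3. The level-adjusted de-biased method

### 3.1. The effective expectile level

This subsection gives motivation only. The residual $\hat v_i$ is approximately $(1+h\omega_i)^{-1}$ times the residual obtained when observation $i$ is left out of (2); see El Karoui et al. (2013) and Bellec and Shen (2022). The leave-one-out residual does not involve $\omega_i$. In (3), the error $\epsilon_i$ therefore effectively receives the weight $\omega_i/(1+h\omega_i)$. When $\omega_i=w_i$, the larger of the weights $\tau$ and $1-\tau$ is reduced more, so the score belongs to a level closer to 1/2.

This suggests solving $\omega_i/(1+h\omega_i)=\hat w_i$. A similar inversion is used by Bean et al. (2013) to construct efficient losses. For small $\eta$, let
$$\Omega_\eta=\mathrm{diag}\Big(\frac{\hat w_i}{1-\eta\hat w_i}\Big),\qquad \tau_\eta=\frac12+\frac{\tau-1/2}{1-2\eta\tau(1-\tau)}.\tag{5}$$
Then $\Omega_\eta$ is a scalar multiple of the weight matrix that the residuals $\hat\epsilon_i$ generate at level $\tau_\eta$. A subscript $\eta$ will indicate that (2) and (4) use $\Omega_\eta$. We seek an approximate solution of $\eta=h_\eta$.

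### 3.2. Testing procedure

- **Step 1.** Compute $\hat\beta$ at level $\tau$ from a sample independent of the $n$ observations. Set aside $n_0\ge1$ further independent covariate vectors $\tilde X_1,\dots,\tilde X_{n_0}$.
- **Step 2.** Let $\theta=(nL)^{-1/2}$, $\mathcal I=[-L^{-1/2},L^{-1/2}]$ and $\mathcal G=\mathcal I\cap\theta\mathbb Z$. For each $\eta\in\mathcal G$, solve (2) with $\Omega_\eta$ and compute $\hat h_\eta=n_0^{-1}\sum_l\tilde X_l^\top A_\eta\tilde X_l$.
- **Step 3.** Take $\hat\eta\in\arg\min_{\eta\in\mathcal G}|\eta-\hat h_\eta|$. Set $\hat\beta_{adj}=\hat\beta_1(\Omega_{\hat\eta})$ and $\hat\sigma_{adj}^2=\hat\sigma^2(\Omega_{\hat\eta})$.
- **Step 4.** Reject $\mathsf H_0$ if $n(\hat\beta_{adj}-\beta_0)^2/\hat\sigma^2_{adj}$ exceeds the upper $\alpha$-quantile of $\chi^2(1)$.

## 4. Assumptions and statistical results

### 4.1. Assumptions

**Assumption 1.** Model (1) holds, and for fixed $c_0,C_0>0$:

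(i) $X_i\sim\mathcal N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[c_0,C_0]$;

(ii) $\epsilon_i$ is independent of $X_i$ given $B^\top X_i$, for some matrix $B$ with at most $C_0$ columns;

(iii) $\mathsf E\epsilon_i^8\le C_0$, and the conditional density of $\epsilon_i$ given $X_i$ is at most $C_0$;

(iv) $p\ge n$ and $L^{10}=o(n)$.

**Assumption 2.** The regularizer $q$ is the Lasso, SCAD or MCP, with fixed concavity $\mu=-\min q''<c_0\min\{\tau,1-\tau\}$. Also $\lambda\ge C_*\sqrt{L/n}$, where $C_*$ is a sufficiently large constant depending on $\tau,\mu,c_0,C_0$.

**Assumption 3.** For some $s\ge1$,
$$\|\delta\|=O_p(\sqrt{sL/n}),\qquad \|\delta\|_1=O_p(s\sqrt{L/n}),\qquad \lambda s\sqrt L\to0.$$

The matrix $B$ is unknown and need not be sparse, and both the scale and the shape of the error law may depend on $B^\top X_i$. Assumption 3 states the usual rates for an $s$-sparse $\beta^*$; see Gu and Zou (2016) and Proposition 1 of Li et al. For $\lambda\asymp\sqrt{L/n}$, its last condition is $s\ln p=o(\sqrt n)$. Nothing is assumed about the sparsity of $H^{-1}$ or $\Sigma^{-1}$. Below, $c$ and $C$ are positive constants depending only on $\tau,\mu,c_0,C_0$.

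### 4.2. Preliminary theoretical results

Let $u^*=H^{-1}e_1/(H^{-1})_{11}$, and define its effective sparsity by
$$d=\sum_{j=1}^p\min\{1,(u_j^*/\lambda)^2\},\qquad\text{so that}\qquad 1\le d\le\min\{\|H^{-1}e_1\|_0,\ C\lambda^{-2}\}.$$
When $u^*$ is dense, $\hat u$ need not be consistent for it. We centre instead at
$$u^\circ=\mathop{\arg\min}_{u_1=1}\ \tfrac12u^\top Hu+Q(u),$$
which is unique because this objective is strongly convex. Put $v_i=X_i^\top u^\circ$ and
$$\phi^2=(Hu^\circ)_1,\qquad \sigma^2=\frac{\mathsf E[v_i^2\psi_i^2]}{\phi^4},\qquad b=\Big(\tau-\frac12\Big)\frac{\mathsf E[v_i|\psi_i|]}{\phi^2}.\tag{6}$$
Let $T=\{j\ge2:u_j^\circ\ne0\text{ or }|(Hu^\circ)_j|>\lambda/2\}$. A subscript $W$ indicates that (2) and (4) use the true weights.

**Proposition 1** (The node-wise regression without sparsity). *Under Assumptions 1–3:*

(i) *$\|u^\circ-u^*\|\le C\lambda\sqrt d$, $|T|\le Cd$, and $\phi^2,\sigma^2\in[c,C]$.*

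(ii) *$\|\hat u_W-u^\circ\|^2=O_p(d/n)$, $|S_W\setminus T|=o_p(d)$, $\mathrm{df}_W=O_p(d)$, and*
$$\mathrm{df}_W=n\bar wh_W+o_p(d)+O_p(1).$$

If $\lambda^2d\to0$, part (i) shows that $\sigma^2$ agrees, up to $o(1)$, with the sandwich variance of Li et al.

### 4.3. Main results

In the first theorem the initial estimator may be computed from the same sample.

**Theorem 1** (The bias of the de-biased estimator). *Suppose that Assumptions 1–3 hold and $sL^5=o(\sqrt n)$. Then*
$$\hat\beta_{de}-\beta_1^*=\frac1{n\phi^2}\sum_{i=1}^nv_i\psi_i-b\,\frac{\mathrm{df}_W}{n\bar w}+o_p\Big(\frac1{\sqrt n}+\frac dn\Big),\tag{7}$$
*and $\hat\sigma^2(\hat W)=\sigma^2+o_p(1)$. In particular, the Wald test has asymptotic size $\alpha$ if $d=o(\sqrt n)$, and hence if $\|H^{-1}e_1\|_0=o(\sqrt n)$.*

**Remark 1.** The constant $b$ vanishes if $\tau=1/2$ or if $\epsilon_i$ is independent of $X_i$. To interpret it in general, regard $\beta^*$ as a function of the level. Differentiating (1) gives
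$$\partial_\tau\beta^*=H^{-1}\mathsf E[X_i|\epsilon_i|]=\frac{H^{-1}\mathsf E[X_i|\psi_i|]}{2\tau(1-\tau)}.$$
If $\lambda^2d\to0$, then $b=(2\tau-1)\tau(1-\tau)\partial_\tau\beta_1^*+o(1)$. To first order, the bias in (7) is thus the change in $\beta_1^*$ when $\tau$ is replaced by
$$\tau-(2\tau-1)\tau(1-\tau)\,\frac{\mathrm{df}_W}{n\bar w}.$$
It affects the coefficients that vary with the level, which are the ones expectile regression is used to find.

**Remark 2.** Choosing $\lambda\gg n^{-1/4}$ forces $d=o(\sqrt n)$, but Assumption 3 then requires $s\sqrt L=o(n^{1/4})$. The level adjustment avoids this loss.

**Theorem 2** (Asymptotic normality for the level-adjusted estimator). *Under Assumptions 1–3, the procedure of Section 3.2 satisfies*
$$\hat\beta_{adj}-\beta_1^*=\frac1{n\phi^2}\sum_{i=1}^nv_i\psi_i+o_p(n^{-1/2}),\qquad \frac{\sqrt n(\hat\beta_{adj}-\beta_1^*)}{\hat\sigma_{adj}}\xrightarrow{d}\mathcal N(0,1).\tag{8}$$

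With $\lambda\asymp\sqrt{L/n}$, the only sparsity condition is $s\ln p=o(\sqrt n)$. Its order cannot in general be improved, even at $\tau=1/2$ (Cai and Guo, 2017). The sample split in Step 1 costs nothing asymptotically. One may exchange the roles of two equal halves and average the estimators, since both expansions (8) have the same influence function.

The standard way to break dependence between a nuisance estimate and a score is cross-fitting. Let $\hat\beta$ be independent of the sample, and compute $\hat u,\hat\phi^2,h$ with $\Omega=\hat W$. Evaluate the score on another independent sample $(X_i',y_i')_{i\le n}$:
$$\hat\beta_{cf}=\hat\beta_1+\frac1{n\hat\phi^2}\sum_{i=1}^n(X_i'^\top\hat u)\,\psi(y_i'-X_i'^\top\hat\beta).$$

**Proposition 2** (The bias under cross-fitting). *Under Assumptions 1–3,*
$$\hat\beta_{cf}-\beta_1^*=-h\Big\{\frac{\mathsf E[w_i^2v_iX_i]^\top\delta}{\phi^2}+o_p(1)\|\delta\|\Big\}+O_p(n^{-1/2}).$$

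This bias is of first order in $\delta$. It arises because the first-order conditions of (2) do not carry over to the new sample.

## 5. Examples

### 5.1. A location-scale model

Let $x_0,x_2,\dots,x_p$ be independent standard normal variables. Let $z$ be independent of them, with a fixed law having zero $\tau$-expectile, a bounded density and eight moments. With $\bar w=\mathsf Ew(z)$, set
$$x_1=x_0+\frac{2\lambda}{\bar w}\sum_{j=2}^{D+1}x_j,\qquad 1\le D\le\frac{\bar w^2}{4\lambda^2}.\tag{9}$$
Take $X=(x_1,\dots,x_p)^\top$ and $\epsilon=\{1+\Phi(x_1)\}z$, where $\Phi$ is the standard normal distribution function. This error is modelled on the heteroscedastic simulation of Li et al. The eigenvalues of $\Sigma$ lie in $[1/3,3]$, so Assumption 1(i)–(iii) holds with $c_0=1/3$. Moreover $H=\bar w\Sigma$ and $\|H^{-1}e_1\|_0=D+1$.

**Theorem 3** (Sharpness of the threshold). *Let $\tau\ne1/2$. In this model, under the conditions of Theorem 1 with $c_0=1/3$,*
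$$\hat\beta_{de}-\beta_1^*=\frac1{n\phi^2}\sum_{i=1}^nv_i\psi_i-\frac{bD}{n(\bar w-\mu)}+o_p\Big(\frac1{\sqrt n}+\frac Dn\Big),\qquad b=\frac{(\tau-1/2)\,\mathsf E|\psi(z)|}{\bar w\sqrt{2\pi(1+\Sigma_{11})}}.$$
*The Type I error of the Wald test tends to $\alpha$ if and only if $D=o(\sqrt n)$. It tends to one if $D/\sqrt n\to\infty$. If $\lambda\asymp\sqrt{L/n}$ and $D$ is maximal in (9), then $|\hat\beta_{de}-\beta_1^*|\asymp1/\ln p$ with probability tending to one.*

For instance, let $\beta^*=0$ and let $\hat\beta$ be the expectile Lasso, tuned at a large multiple of $\sqrt{L/n}$. Then $\hat\beta=0$ with probability tending to one, by (A.3) below. De-biasing turns this exact answer into an error of order $1/\ln p$.

In this example SCAD and MCP multiply the bias of the Lasso by $\bar w/(\bar w-\mu)>1$. Li et al. found SCAD preferable for less sparse inverse Hessians. That comparison was homoscedastic, so $b=0$ there. Their theorems are not contradicted, since their sparsity condition excludes the regime of failure.

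### 5.2. A model with varying skewness

Let $\tau\ne1/2$. Let $z_+$ and $z_-$ have the properties required of $z$, with $\mathsf Ew(z_\pm)=\bar w\pm\gamma$ for some $\gamma>0$. Any two such laws with different probabilities of being negative will do. Take the covariates (9) with $D$ maximal and $\lambda=C_*\sqrt{L/n}$.

Let $\mathcal A$ consist of the last $s$ coordinates, and put $V=s^{-1/2}\sum_{j\in\mathcal A}x_j$. Set $\epsilon=z_+$ if $x_0V>0$ and $\epsilon=z_-$ otherwise. Consider the stylized initial estimator with
$$\delta=-\sqrt{L/n}\sum_{j\in\mathcal A}e_j.$$
It imitates the shrinkage of $s$ positive coefficients by the Lasso, and it estimates $\beta_1^*$ exactly.

**Proposition 3** (Failure of cross-fitting). *In this model, let $q$ be the Lasso and let Assumption 1(iv) hold. If $s/L\to\infty$ and $sL=o(\sqrt n)$, then Assumptions 1–3 hold, but $\sqrt n|\hat\beta_{cf}-\beta_1^*|\asymp\sqrt{s/L}\to\infty$ with probability tending to one.*

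Theorem 2 applies in both examples.

## 6. Conclusion

A node-wise regression with expectile weights fits the observations on one side of the regression surface more closely than those on the other. This moves the de-biased estimator towards the mean regression, by an amount proportional to the node-wise degrees of freedom. Some sparsity condition on the inverse Hessian is therefore necessary for the usual procedure with the usual tuning, and its exact order is $\sqrt n$. De-biasing at the level $\tau_{\hat\eta}$ removes the condition.

The proofs rely on Assumption 1(i)–(ii), and Theorem 2 uses an independent initial estimator. We have not shown that one scalar adjustment suffices for other designs, where leverage may vary across observations. Finite-sample performance also remains to be studied.

## Appendix A: Proof of the main results

Throughout, $n$ is large and $\Delta=\hat u-u^\circ$. We write $v,\psi,\epsilon$ for the vectors with entries $v_i,\psi_i,\epsilon_i$. The assumptions imply $\lambda\to0$, $sL=o(\sqrt n)$ and $d\le Cn/L$.

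Each regularizer satisfies $(\lambda-\mu t)_+\le q'(t)\le\lambda$ for $t>0$, its derivative is piecewise affine, and $q(|t|)+\mu t^2/2$ is convex. For $j\ge2$ put
$$\hat g_j=-X_{(j)}^\top\Omega\hat v/n,\qquad g_j^\circ=-(Hu^\circ)_j.$$
The first-order conditions say that these are generalized gradients of $q(|\cdot|)$ at $\hat u_j$ and $u_j^\circ$. Generalized gradients $g,g'$ at $t,t'$ satisfy $|g|\le\lambda$, $gt\ge0$ and $(g-g')(t-t')\ge-\mu(t-t')^2$.

**The design.** Fix $0<\omega_0<\min\{\tau,1-\tau\}$ and $c_1<c_0$ with $\kappa=\omega_0c_1-\mu>0$. Call $\Omega$ *admissible* if its diagonal entries lie in $[\omega_0,2]$. Let $m=\lceil C_1\lambda^{-2}\rceil$, where $C_1$ is a large constant chosen before $C_*$. Let $\mathcal X$ be the set of $n\times p$ matrices $\mathbf M$ such that
$$c_1\|x\|^2\le\|\mathbf Mx\|^2/n\le2C_0\|x\|^2\quad\text{whenever }\|x\|_0\le3m.$$

The singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2012). A union bound gives $\Pr(\mathbf X\notin\mathcal X)\le e^{-cn}$ for large $C_*$. The same holds when one row is replaced by zero. Likewise, with probability tending to one, for all row sets $J$, column sets $I$ and vectors $x$,
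$$\|\mathbf X_{J,I}\|^2\le CL(|J|+|I|),\qquad \|(\mathbf Xx)_J\|^2\le CL(|J|\,\|x\|^2+\|x\|_1^2).\tag{A.1}$$
The second bound follows from the first by splitting $x$, in decreasing order of magnitude, into blocks of $|J|$ entries.

**Conditioning.** Let $\mathcal V$ be the span of $u^\circ$ and the columns of $B$. In the proofs of Theorem 2 and Propositions 2 and 3, where $\hat\beta$ is independent of the sample, we condition on $\hat\beta$ and also include $\delta$ in $\mathcal V$. Choose a basis matrix $B_0$ of $\mathcal V$ with $B_0^\top\Sigma B_0=\mathbf I$. Put $U=\mathbf XB_0$, $\Gamma=\Sigma B_0$ and $\Lambda=(\Sigma-\Gamma\Gamma^\top)^{1/2}$.

Let $\mathcal F$ be generated by $U$ and $\epsilon$, together with $\hat\beta$ in the independent case. On a possibly enlarged probability space, Assumption 1 gives
$$\mathbf X=U\Gamma^\top+G\Lambda,\qquad \Lambda\mathcal V=\{0\},\qquad H=\Gamma\,\mathsf E[w_iU_iU_i^\top]\,\Gamma^\top+\bar w\Lambda^2,\tag{A.2}$$
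where $G$ is a standard Gaussian matrix independent of $\mathcal F$. The rows $U_i$ are standard normal of bounded dimension. Both $v$ and $W$ are $\mathcal F$-measurable, as are $\mathbf X\delta$ and $\hat W$ in the independent case. Since $\mathsf E[\psi_iU_i]=0$,
$$\|U^\top\psi\|=O_p(\sqrt n),\qquad \Pr\big(\|\mathbf X^\top\psi\|_\infty\le C\sqrt{nL}\big)\to1.\tag{A.3}$$

### A.1. Proof of Proposition 1

*Proof of part (i).* Let $\tilde u$ be $u^*$ with all entries of magnitude at most $\lambda$ set to zero. Then $\|\tilde u\|_0\le d$ and $\|\tilde u-u^*\|^2\le\lambda^2d$. On $\{u_1=1\}$, the form $u^\top Hu$ differs from $(u-u^*)^\top H(u-u^*)$ by a constant. Comparing the objective at $u^\circ$ and $\tilde u$ gives
$$c\|u^\circ-u^*\|^2\le C\lambda^2d+Q(\tilde u)-Q(u^\circ)\le C\lambda^2d+\lambda\sqrt d\,\|\tilde u-u^\circ\|.$$
Hence $\|u^\circ-u^*\|$, $\|u^\circ-\tilde u\|$ and $\|g^\circ\|$ are at most $C\lambda\sqrt d\le C$.

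Each $j\in T$ has $|g_j^\circ|>\lambda/2$ or $\mu|u_j^\circ|\ge\lambda/2$, so $|T|\le Cd$. We take $C_1$ large enough that $|T|\le m$. Next, $\phi^2=u^{\circ\top}Hu^\circ+\sum_{j\ge2}g_j^\circ u_j^\circ\ge c$, and $\phi^2\le C$ because $\|u^\circ\|\le C$. The density bound gives $\mathsf E[\epsilon_i^2\mid X_i]\ge c$. Together with the moment bound, this yields $\sigma^2\in[c,C]$. ∎

Put $\zeta=\mathbf X^\top Wv/n-Hu^\circ$ and
$$Z^2=\sum_{j\in T}\zeta_j^2+\sum_{j\notin T}(|\zeta_j|-\lambda/4)_+^2.$$
Each $\zeta_j$ is an average of centred sub-exponential variables. Thus $\mathsf E\zeta_j^4\le C/n^2$, and Bernstein's inequality gives $\Pr(|\zeta_j|>\lambda/4)\le2p^{-2}$. It follows that $\mathsf EZ^2\le Cd/n$.

**Lemma A.1.** *Let $\mathbf X,\mathbf X'\in\mathcal X$ and let $\Omega,\Omega'$ be admissible, with solutions $\hat u,\hat u'$ of (2).*

(a) *The solution is unique, $|S|<m$, $\|\hat u\|\le C$ and $\|\hat v\|\le C\sqrt n$. The eigenvalues of $nA_{SS}$ lie in $[c,C]$. In particular $nh\asymp\mathrm{df}\asymp|S|$.*

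(b) *We have*
$$\kappa\|\hat u-\hat u'\|\le\frac1n\big\|[(\mathbf X^\top\Omega\mathbf X-\mathbf X'^\top\Omega'\mathbf X')\hat u']_{S\cup S'}\big\|\le C\Big(\frac{\|\mathbf X-\mathbf X'\|_F}{\sqrt n}+\|\Omega-\Omega'\|\Big).$$

(c) *With $\xi=\mathbf X^\top(\Omega-W)v/n$, we have $\|\Delta\|+\lambda|S\setminus T|^{1/2}\le C(Z+\|\xi_{S\cup T}\|)$.*

*Proof.* Comparison with $u=e_1$ gives $\|\hat v\|^2/n+Q(\hat u)\le C$. An entry with $\mu|\hat u_j|>\lambda/2$ contributes at least $\lambda^2/(4\mu)$ to $Q$, so there are at most $C\lambda^{-2}$ such entries. Every other $j\in S$ has $|\hat g_j|\ge\lambda/2$. Any set $I$ of at most $m$ of these indices satisfies $|I|\lambda^2/4\le\|\hat g_I\|^2\le C$, by the definition of $\mathcal X$. Hence $|S|<m$ if $C_1$ is large. The remaining bounds in (a) follow from the definition of $\mathcal X$ and $\kappa>0$.

For (b), subtract the two first-order conditions and multiply by $\hat u-\hat u'$. The quadratic term is at least $\omega_0c_1\|\hat u-\hat u'\|^2$, and the penalty term is at least $-\mu\|\hat u-\hat u'\|^2$. This proves the first inequality, and also uniqueness. For the second, write the vector in brackets as
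$$\mathbf X^\top\Omega(\mathbf X-\mathbf X')\hat u'+\mathbf X^\top(\Omega-\Omega')\hat v'+(\mathbf X-\mathbf X')^\top\Omega'\hat v'.$$

For (c), the first-order conditions give
$$(\mathbf X^\top\Omega\mathbf X\Delta/n)_j+(\hat g_j-g_j^\circ)=-\zeta_j-\xi_j,\qquad j\ge2.$$
For $j\in S\setminus T$ we have $\Delta_j=\hat u_j$ and $\mathrm{sign}(\Delta_j)(\hat g_j-g_j^\circ)\ge\lambda/2-\mu|\Delta_j|$. Multiplying by $\Delta_j$ and summing over $j\ge2$ gives $\kappa\|\Delta\|\le Z+\|\xi_{S\cup T}\|$. For $j\in S\setminus T$ the same equation gives
$$\lambda/4\le\mu|\Delta_j|+|(\mathbf X^\top\Omega\mathbf X\Delta/n)_j|+(|\zeta_j|-\lambda/4)_++|\xi_j|.$$
Taking Euclidean norms over $S\setminus T$ finishes the proof. ∎

*Proof of part (ii).* Lemma A.1(c) with $\xi=0$ gives $\|\Delta\|^2=O_p(d/n)$ and $|S_W\setminus T|=O_p(d/L)$. Hence $\mathrm{df}_W=O_p(d)$.

Let $\hat H=\mathbf X^\top W\mathbf X/n$. The set $T$ is deterministic, $|T|=o(n)$, and $\sqrt{w_i}X_i$ is sub-Gaussian. Therefore $\|(\hat H-H)_{TT}\|=o_p(1)$ (Vershynin, 2012). The restriction of $\hat H-H$ to $S_W$ is thus the sum of a matrix of norm $o_p(1)$ and a matrix of bounded norm and rank at most $2|S_W\setminus T|$. By (A.2), $H-\bar w\Sigma$ has bounded norm and bounded rank. Since $\|nA_W\|\le C$,
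$$\mathrm{df}_W-n\bar wh_W=\mathrm{tr}\{nA_W(\hat H-\bar w\Sigma)\}=o_p(d)+O_p(1).\qquad∎$$

### A.2. Two auxiliary lemmas

For $a\in\mathbb R^n$ define $R(a,\Omega)=a^\top G\Lambda\hat u+h\,a^\top\Omega\hat v$. By (A.2),
$$a^\top\hat v=a^\top U\Gamma^\top\hat u-h\,a^\top\Omega\hat v+R(a,\Omega),\qquad U\Gamma^\top\hat u=v+U\Gamma^\top\Delta.\tag{A.4}$$
Write $\mathbb I_{\mathcal X}$ for the indicator of $\mathbf X\in\mathcal X$.

**Lemma A.2.** *If $a$ and the admissible matrix $\Omega$ are $\mathcal F$-measurable, then*
$$\mathsf E[R(a,\Omega)^2\mathbb I_{\mathcal X}\mid\mathcal F]\le C\|a\|^2\Big\{\mathsf E[\|\Delta\|^2\mathbb I_{\mathcal X}\mid\mathcal F]+\frac mn+p\Pr(\mathbf X\notin\mathcal X\mid\mathcal F)\Big\}.$$

*Proof.* We use the following inequality of Bellec and Zhang (2021). If $g$ is standard normal in $\mathbb R^N$ and $f:\mathbb R^N\to\mathbb R^N$ is Lipschitz, then
$$\mathsf E\{g^\top f(g)-\mathrm{div}f(g)\}^2\le\mathsf E\|f(g)\|^2+\mathsf E\|\nabla f(g)\|_F^2.$$

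Condition on $\mathcal F$. By Lemma A.1, $G\mapsto\hat u$ is bounded and $Cn^{-1/2}$-Lipschitz on $\{G:\mathbf X\in\mathcal X\}$. Kirszbraun's theorem, followed by projection onto a ball, extends it to a map $\tilde u$ with the same properties everywhere.

Partition $\{G:\mathbf X\in\mathcal X\}$ into finitely many sets according to $S$, the signs of the $\hat u_j$, and the half-open affine pieces of $q'$ containing the $|\hat u_j|$. On each set, the coordinates outside $S$ are constant and the first-order equations on $S$ hold. A locally Lipschitz function has zero gradient almost everywhere on a set where it is constant. We may therefore differentiate these equations. For almost every $G$ with $\mathbf X\in\mathcal X$,
$$\frac{\partial\tilde u}{\partial G_{il}}=-\omega_iA\{\hat v_i\Lambda e_l+(\Lambda\hat u)_lX_i\}.$$
There, $\|\nabla\tilde u\|_F^2\le C(\|\hat v\|^2\|A\|_F^2+\|A\mathbf X^\top\|_F^2)\le Cm/n$. Elsewhere $\|\nabla\tilde u\|_F^2\le Cp/n$.

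Apply the inequality to $f(G)=a(\Lambda\tilde u)^\top$. When $\mathbf X\in\mathcal X$, we have $\|f\|_F\le C\|a\|\|\Delta\|$ because $\Lambda u^\circ=0$, and
$$\langle G,f\rangle-\mathrm{div}f=a^\top G\Lambda\hat u+\mathrm{tr}(\Lambda^2A)\,a^\top\Omega\hat v+\hat u^\top\Lambda^2A\mathbf X^\top\Omega a.$$
The last term is at most $C\|a\|/\sqrt n$ in absolute value. Also $0\le h-\mathrm{tr}(\Lambda^2A)=\mathrm{tr}(\Gamma^\top A\Gamma)\le C/n$. The display therefore differs from $R(a,\Omega)$ by at most $C\|a\|/\sqrt n$, and the result follows. ∎

**Lemma A.3.** (a) *If $\Omega$ is admissible and $\mathcal F$-measurable, then $\Pr(\|\hat v\|_\infty>C\sqrt L)\le Cp^{-2}$.*

(b) *Let $\Omega$ be any random admissible matrix with $\|\Omega-W\|_F^2=o_p(n)$ and*
$$\frac1n\sum_i(\hat v_i-v_i)^2(1+\epsilon_i^2)=o_p(1).\tag{A.5}$$
*Then $\hat\phi^2=\phi^2+o_p(1)$ and $\hat\sigma^2(\Omega)=\sigma^2+o_p(1)$.*

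(c) *Condition (A.5) holds if $\|\hat v\|_\infty=O_p(\sqrt L)$ and $\|\Delta\|^2=O_p(1/L)$.*

*Proof.* (a) Let $\hat u^{(i)}$ solve (2) with row $i$ replaced by zero. Adding the optimality inequalities for $\hat u$ and $\hat u^{(i)}$ gives
$$|\hat v_i|\le|X_i^\top\hat u^{(i)}|\le C\|U_i\|\|\hat u^{(i)}\|+|G_i^\top\Lambda\hat u^{(i)}|.$$
Outside an event of probability $e^{-cn}$ we have $\|\hat u^{(i)}\|\le C$. Given $\mathcal F$, the row $G_i$ is independent of $\hat u^{(i)}$. Gaussian tail bounds and a union bound prove (a).

(b) We have $(\omega_i\hat v_i-w_iv_i)^2\le8(\hat v_i-v_i)^2+2(\omega_i-w_i)^2v_i^2$. By (A.5) and the Cauchy–Schwarz inequality,
$$\frac1n\sum_i(\omega_i\hat v_i-w_iv_i)^2(1+\epsilon_i^2)=o_p(1).$$
Also $\|\hat\epsilon-\epsilon\|_\infty=O_p(\sqrt L)\|\delta\|_1=o_p(1)$. The claims follow from the law of large numbers.

(c) Terms with $\epsilon_i^2\le\sqrt L$ contribute $O_p(L^{-1/2})$. The others contribute $O_p(L)\,\mathsf E[\epsilon_i^2\mathbb I(\epsilon_i^2>\sqrt L)]=O_p(L^{-1/2})$, by the eighth moment bound. ∎

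Finally, for any $\Omega$, definition (3) and the bound $|\hat g_j|\le\lambda$ give
$$\hat\phi^2\{\hat\beta_1(\Omega)-\beta_1^*\}=\frac{\epsilon^\top\Omega\hat v}n+\sum_{j\ge2}\hat g_j\delta_j=\frac{\epsilon^\top\Omega\hat v}n+o_p(n^{-1/2}).\tag{A.6}$$
By Lyapunov's theorem, $\psi^\top v/(\sqrt n\phi^2\sigma)\xrightarrow{d}\mathcal N(0,1)$.

### A.3. Proof of Theorem 1

Put $r=n^{-1/2}+d/n$ and $\nu=L\sqrt{s/n}$. The assumptions give
$$L^3\nu^2=o(n^{-1/2}),\qquad L^3\nu\to0,\qquad r=O(1/L).\tag{A.7}$$

*Step 1: the true weights.* Apply (A.4) with $a=\psi$ and $\Omega=W$. By (A.3), Proposition 1 and Lemma A.2, both $\psi^\top U\Gamma^\top\Delta$ and $R(\psi,W)$ are $O_p(\sqrt{n/L})$. Since $w_i\psi_i=\psi_i/2+(\tau-1/2)|\psi_i|$ and $\mathsf E[v_i\psi_i]=0$,
$$\psi^\top W\hat v_W/n=\mathsf E[w_i\psi_iv_i]+o_p(1)=b\phi^2+o_p(1).$$
Proposition 1(ii) now gives
$$\frac{\psi^\top\hat v_W}n=\frac{\psi^\top v}n-b\phi^2\frac{\mathrm{df}_W}{n\bar w}+o_p(r).\tag{A.8}$$

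*Step 2: the incorrect weights.* Let $J=\{i:\hat w_i\ne w_i\}$. As in Lemma 1 of Li et al., $|\epsilon_i|\le|X_i^\top\delta|$ for $i\in J$. By (A.1), $\|\epsilon_J\|^2\le O_p(\nu^2)(|J|+s)$.

For a continuous distribution function $P$ and its empirical version $P_n$, we have $\Pr(\sup_tP_n(t)/P(t)\ge x)=1/x$ for $x\ge1$ (Daniels, 1945). Apply this to the $|\epsilon_i|$, whose density is bounded. Their order statistics satisfy $j/n\le O_p(1)|\epsilon|_{(j)}$ uniformly in $j$, so $|J|^3/n^2\le O_p(1)\|\epsilon_J\|^2$. Since $s\le n\nu$, the two bounds give
$$|J|=O_p(n\nu),\qquad \|\epsilon_J\|^2=O_p(n\nu^3).$$

*Step 3: the estimated weights.* From now on $\hat u,\hat v,S$ refer to $\hat W$. Let $I=S\cup S_W\cup T$ and $K=|I|$. For $t=v$ or $t=\hat v_W$ we have $\|t\|_\infty=O_p(\sqrt L)$, by Gaussian tails and Lemma A.3(a). Thus (A.1) gives
$$\big\|[\mathbf X^\top(\hat W-W)t/n]_I\big\|^2\le n^{-2}\|\mathbf X_{J,I}\|^2|J|\,\|t\|_\infty^2\le O_p(L^2\nu)(\nu+K/n).$$
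Lemma A.1(c) and $\lambda^{-2}\le n/L$ yield $K\le O_p(d)+O_p(L\nu)(n\nu+K)$. By (A.7), $K=O_p(nr)$. Lemma A.1(b) then gives
$$\|\hat u-\hat u_W\|^2=O_p\{L^2\nu(\nu+r)\}=o_p(r/L).\tag{A.9}$$
Consequently
$$\frac{|\psi^\top(\hat v-\hat v_W)|}n\le\frac{\|\mathbf X^\top\psi\|_\infty}n\sqrt K\,\|\hat u-\hat u_W\|=o_p(r),$$
$$\frac{|\epsilon^\top(\hat W-W)\hat v|}n\le\frac{\|\epsilon_J\|\{\|(\hat v_W)_J\|+\|\hat v-\hat v_W\|\}}n=O_p\big(\sqrt L\nu^2+\nu^{3/2}\sqrt r\big)=o_p(r).$$
Hence $\epsilon^\top\hat W\hat v/n$ also has the expansion (A.8).

*Step 4: normalization.* Condition (A.5) holds for $\hat v_W$ by Lemma A.3. Since $\max_i\epsilon_i^2=O_p(n^{1/4})$, (A.7) and (A.9) give
$$\frac1n\sum_i(\hat v_i-\hat v_{W,i})^2(1+\epsilon_i^2)=O_p(n^{1/4}L\nu)=o_p(1).$$
So (A.5) holds for $\hat v$. Also $\|\hat W-W\|_F^2\le|J|=o_p(n)$. Lemma A.3(b) and (A.6) complete the proof. ∎

### A.4. Proof of Theorem 2

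For $\eta\in\mathcal I$, the matrices $\Omega_\eta$ are admissible, $\mathcal F$-measurable and $C$-Lipschitz in $\eta$. The difficulty is that $h_\eta$ is discontinuous and $\hat\eta$ depends on $G$, so Lemma A.2 cannot be applied at $\hat\eta$ directly.

*Step 1: a uniform expansion.* We have $\|\delta\|=o_p(n^{-1/4})$ and $\Pr(\hat w_i\ne w_i\mid X_i,\hat\beta)\le2C_0|X_i^\top\delta|$. Markov's inequality gives
$$\sum_i|\hat w_i-w_i|(1+v_i^2)=O_p(n)\|\delta\|,\qquad \sum_i|\hat w_i-w_i|\,|X_i^\top\delta|\,\|U_i\|=o_p(\sqrt n).\tag{A.10}$$
By Lemma A.1(c), when $\mathbf X\in\mathcal X$,
$$\sup_{\eta\in\mathcal I}\|\Delta_\eta\|^2\le C\Big\{Z^2+\frac{\|(\hat W-W)v\|^2}n+\frac{\|v\|^2}{nL}\Big\}.\tag{A.11}$$
The right side and its conditional expectation given $\mathcal F$ are both $O_p(1/L)$. Lemma A.3, with a union bound over $\mathcal G$ in part (a), shows that $\hat\phi^2_{\hat\eta}$ and $\hat\sigma^2_{adj}$ are consistent.

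Let $a=\hat W\epsilon$. Since $|v_i|\le C\|U_i\|$, (A.3) and (A.10) give $a^\top v=\psi^\top v+o_p(\sqrt n)$ and $\|U^\top a\|=O_p(\sqrt n)$. By (5), $\Omega_\eta=\hat W+\eta\hat W\Omega_\eta$. Hence (A.4) gives, uniformly on $\mathcal I$,
$$\epsilon^\top\Omega_\eta\hat v_\eta=\psi^\top v+(\eta-h_\eta)\,a^\top\Omega_\eta\hat v_\eta+R(a,\Omega_\eta)+o_p(\sqrt n).$$
Here $a^\top\Omega_\eta\hat v_\eta=O_p(n)$ uniformly. In view of (A.6), it remains to prove
$$\hat\eta-h_{\hat\eta}=o_p(n^{-1/2}),\qquad R(a,\Omega_{\hat\eta})=o_p(\sqrt n).\tag{A.12}$$

*Step 2: a monotone substitute for $\eta-h_\eta$.* Let $N(\eta)=v^\top\Omega_\eta\hat v_\eta/n$. By (A.10) and (A.11), $N(\eta)=\mathsf E[w_iv_i^2]+o_p(1)$ uniformly. Define
$$F(\eta)=\frac{v^\top G\Lambda\hat u_\eta}n+\eta N(\eta)=(\eta-h_\eta)N(\eta)+\frac{R(v,\Omega_\eta)}n.\tag{A.13}$$
Let $\mathcal E$ be the event on which $\mathbf X\in\mathcal X$ and
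$$\|U\|_F\le C\sqrt n,\quad \|\Lambda G^\top v\|_\infty\le C\sqrt{nL},\quad c\le N\le C\text{ on }\mathcal I,\quad F(-L^{-1/2})<0<F(L^{-1/2}).$$
Then $\Pr(\mathcal E)\to1$. For the last condition, use $h_\eta\le C/L$ and Lemma A.2 at the two endpoints.

On $\mathcal E$, Lemma A.1(b) shows that $N$ is $C$-Lipschitz. It also shows that $v^\top G\Lambda\hat u_\eta/n$ is Lipschitz with constant $C\sqrt{mL/n}\le C/C_*$. For large $C_*$, therefore,
$$c(\eta-\eta')\le F(\eta)-F(\eta')\le C(\eta-\eta'),\qquad \eta\ge\eta'.\tag{A.14}$$
Let $\tilde\eta$ be the unique zero of $F$ on $\mathcal E$, and put $\tilde\eta=0$ otherwise.

*Step 3: localization.* Let $\eta^*$ be a conditional median of $\tilde\eta$ given $\mathcal F$. Work on the event $\{\Pr(\mathcal E^c\mid\mathcal F)\le1/4\}$, whose probability tends to one and on which $\|U\|_F\le C\sqrt n$. We have
$$F(\eta^*)=n^{-1}v^\top\{(\mathbf I+\eta^*\Omega_{\eta^*})\hat v_{\eta^*}-U\Gamma^\top\hat u_{\eta^*}\}.$$
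By Lemma A.1(b), $\hat v_{\eta^*}$ is $C$-Lipschitz in $G$ on $\{\mathbf X\in\mathcal X\}$, and $F(\eta^*)$ is $Cn^{-1/2}$-Lipschitz there.

A Lipschitz extension of $F(\eta^*)$ has conditional variance at most $C/n$, by the Gaussian Poincaré inequality. It is nonnegative with conditional probability at least 1/4, and nonpositive with conditional probability at least 1/4. Chebyshev's inequality then bounds its conditional mean in absolute value by $Cn^{-1/2}$. Hence $F(\eta^*)=O_p(n^{-1/2})$, and (A.14) gives $\tilde\eta-\eta^*=O_p(n^{-1/2})$.

*Step 4: the grid.* Let
$$\mathrm{err}(\eta)=\frac{|R(a,\Omega_\eta)|+|R(v,\Omega_\eta)|}n+|\hat h_\eta-h_\eta|.$$
Given all data except the $\tilde X_l$, the variable $\hat h_\eta$ has mean $h_\eta$. When $\mathbf X\in\mathcal X$, its variance is at most $2\,\mathrm{tr}\{(\Sigma A_\eta)^2\}\le Cm/n^2\le C\theta^2$. Together with Lemma A.2 and (A.11), this gives
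$$\max_{\eta\in\mathcal G}\mathsf E[\mathrm{err}(\eta)^2\mathbb I_{\mathcal X}\mid\mathcal F]=O_p(\theta^2).$$
Since $\eta^*$ is $\mathcal F$-measurable and the grid has mesh $\theta\le n^{-1/2}$,
$$\mathsf E\Big[\sum_{\eta\in\mathcal G}\frac{\mathrm{err}(\eta)^2\mathbb I_{\mathcal X}}{n^{-1}+(\eta-\eta^*)^2}\,\Big|\,\mathcal F\Big]\le O_p(\theta^2)\frac{\sqrt n}\theta=O_p(L^{-1/2}).$$
With Step 3, this shows that $\mathrm{err}(\eta)\le o_p(1)(n^{-1/2}+|\eta-\tilde\eta|)$ uniformly on $\mathcal G$.

By (A.13), $|\eta-\hat h_\eta-F(\eta)/N(\eta)|\le C\,\mathrm{err}(\eta)$ on $\mathcal E$. Using (A.14), with probability tending to one and uniformly on $\mathcal G$,
$$c|\eta-\tilde\eta|-o_p(n^{-1/2})\le|\eta-\hat h_\eta|\le C|\eta-\tilde\eta|+o_p(n^{-1/2}).$$
Some grid point lies within $\theta=o(n^{-1/2})$ of $\tilde\eta$. The upper bound therefore gives $\hat\eta-\hat h_{\hat\eta}=o_p(n^{-1/2})$. The lower bound then gives $\hat\eta-\tilde\eta=o_p(n^{-1/2})$, so $\mathrm{err}(\hat\eta)=o_p(n^{-1/2})$. This proves (A.12). ∎

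### A.5. Proof of Proposition 2

We have $|\psi(e-t)-\psi(e)+w(e)t|\le|t|\,\mathbb I(|e|\le|t|)$. Given $\hat u$ and $\hat\beta$, each summand in $\hat\beta_{cf}$ thus has mean $-\delta^\top H\hat u+O_p(\|\delta\|^2)$ and variance $O_p(1)$.

Put $a=\hat W\mathbf X\delta$. As in (A.6), $a^\top\hat v/n=\hat\phi^2\delta_1+o_p(n^{-1/2})$. Therefore
$$\hat\phi^2(\hat\beta_{cf}-\beta_1^*)=a^\top\hat v/n-\delta^\top H\hat u+O_p(n^{-1/2}).$$
Apply (A.4) with $\Omega=\hat W$. By (A.2), $\Lambda\delta=0$ and (A.10), we have $\|\Gamma U^\top a/n-H\delta\|=o_p(n^{-1/2})$. Lemma A.2 gives $R(a,\hat W)=o_p(\sqrt n)$. By (A.10), (A.11) and the Cauchy–Schwarz inequality,
$$a^\top\hat W\hat v/n=\mathsf E[w_i^2v_iX_i]^\top\delta+o_p(1)\|\delta\|.$$
Finally $\hat\phi^2=\phi^2+o_p(1)$ by Lemma A.3, which proves the claim. ∎

### A.6. Proofs of Theorem 3 and Proposition 3

*Proof of Theorem 3.* Here $u_j^*=-2\lambda/\bar w$ for $2\le j\le D+1$ and $u_j^*=0$ for $j>D+1$, so $d=D+1$. On $\{u_1=1\}$,
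$$u^\top Hu=\bar w\Big\{1+\sum_{j\ge2}(u_j-u_j^*)^2\Big\}.$$
The population problem separates. We obtain $T=\{2,\dots,D+1\}$ and $u_j^\circ=-t_0\lambda$ on $T$, where $\bar wt_0+q'(t_0\lambda)/\lambda=2$. The number $t_0$ does not depend on $n$. With $1/0=\infty$,
$$1<1/\bar w\le t_0\le2/\bar w<1/\mu.$$
All three regularizers have $q''=-\mu$ on $(\lambda,\lambda/\mu)$.

By Proposition 1, the number of $j\in T$ with $|\hat u_{W,j}|$ outside this interval is at most $C\|\Delta_W\|^2/\lambda^2=o_p(D)$. Also $|S_W\setminus T|=o_p(D)$. Since $x_2,\dots,x_p$ have identity covariance, $\mathrm{tr}A_W=h_W$. Hence
$$\mathrm{df}_W=|S_W|-n\sum_{j\in S_W}q''(|\hat u_{W,j}|)(A_W)_{jj}=D+\mu nh_W+o_p(D).$$
Combining this with Proposition 1(ii) gives $\mathrm{df}_W/\bar w=D/(\bar w-\mu)+o_p(D)+O_p(1)$.

Gaussian integration by parts gives $\mathsf E[v_i|\psi_i|]=\mathsf E|\psi(z)|\,(\Sigma u^\circ)_1\,\mathsf E\Phi'(x_1)$. Since $\phi^2=\bar w(\Sigma u^\circ)_1$ and $\mathsf E\Phi'(x_1)=\{2\pi(1+\Sigma_{11})\}^{-1/2}$, the formula for $b$ follows. Theorem 1 now gives the expansion.

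As $|b|$ is bounded away from zero, the studentized estimator is asymptotically standard normal up to a shift of exact order $D/\sqrt n$. Passing to subsequences along which $D/\sqrt n$ has a limit in $[0,\infty]$ proves the statements about the test. For maximal $D$ and $\lambda\asymp\sqrt{L/n}$ we have $D/n\asymp1/L$, which proves the last statement. ∎

*Proof of Proposition 3.* The assumptions hold with $B^\top X=(x_0,V)^\top$. Since $\mathsf E[w(\epsilon)\mid X]=\bar w+\gamma\,\mathrm{sign}(x_0V)$ and $\mathsf E|x_0V|=2/\pi$, on $\{u_1=1\}$ we have
$$u^\top Hu=\bar w\,u^\top\Sigma u+\frac{4\gamma}{\pi\sqrt s}\sum_{j\in\mathcal A}u_j.$$
The population problem again separates. It gives $u_j^\circ=-\lambda/\bar w$ for $2\le j\le D+1$, and $u_j^\circ=-2\gamma/(\pi\bar w\sqrt s)+O(\lambda)$ for $j\in\mathcal A$.

Because $w_i^2=w_i-\tau(1-\tau)$, for $j\in\mathcal A$ we have
$$\mathsf E[w_i^2v_iX_i]_j=(Hu^\circ)_j-\tau(1-\tau)u_j^\circ=\frac{2\gamma\tau(1-\tau)}{\pi\bar w\sqrt s}+O(\lambda).$$
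As $\lambda\sqrt s\to0$, it follows that $|\mathsf E[w_i^2v_iX_i]^\top\delta|\asymp\|\delta\|=\sqrt{sL/n}$.

By (A.11), only $O_p(\lambda^{-2}/L)=o_p(D)$ of the indices $2,\dots,D+1$ are missing from $S$. Lemma A.1(a) then gives $h\asymp1/L$ with probability tending to one. Proposition 2 completes the proof. ∎
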